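# An Exponential Lower Bound for Subspace Enlargement in Projected Two-Time-Scale Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the approximation constants of projected linear two-time-scale stochastic approximation can be reduced by enlarging the fast and slow subspaces. For symmetric negative definite systems with condition number at most $\kappa$, multiplying the total dimension by $2^L-1$ brings all four constants down to $(2L)^8\kappa^{1/L}$. We construct such systems on which every factor below $2^{L+1}-1$ leaves one constant of order at least $\kappa^{1/L}$. With a single time scale, a factor $L$ already gives $\kappa^{1/L}$. We also treat possibly nonsymmetric systems within relative distance $\gamma<1$ of a negative definite block-diagonal matrix with condition number at most $\kappa$. For these the same enlargement gives $\kappa^{1/L}/(1-\gamma^2)$, which is optimal up to a factor depending only on $\gamma$. A second example shows that, as $\gamma\to0$, the excess $\gamma^2$ in this bound cannot be removed by any choice of low-dimensional subspaces.

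## I. Introduction

Two-time-scale stochastic approximation (TTSA) solves a coupled system by updating a fast and a slow variable with different step sizes. In high dimension, each variable is confined to its own subspace, and the iterates approach a biased solution. Bai, Doan and Romberg [1] bound this bias by the distances of the true solution from the two subspaces, weighted by four approximation constants. Two of these are cross terms, through which a poor subspace for one variable damages the other. They point out that this effect is specific to two time scales, and they motivate their analysis by the problem of choosing the subspaces.

We ask how much a good choice can improve the constants, and how many dimensions it costs. For a symmetric definite system with one time scale, there is a simple remedy: splitting each basis vector over $L$ bands of the spectrum reduces the constant from $\kappa$ to $\kappa^{1/L}$. With two time scales the split pieces mix the fast and slow variables, so this remedy is unavailable. We show that, in the worst case, every substitute is exponentially more expensive.

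**Main Contributions.** Errors are Euclidean, and constants are worst-case over the right-hand side.

(i) For symmetric negative definite systems, we find the exact enlargement factor needed to guarantee constants $O(\kappa^{1/L})$, for each fixed $L$.

| Exponent of $\kappa$ | $1$ | $1/2$ | $1/3$ | $1/4$ | $1/L$ |
|---|---|---|---|---|---|
| One time scale (sufficient) | 1 | 2 | 3 | 4 | $L$ |
| Two time scales (necessary and sufficient) | 1 | 3 | 7 | 15 | $2^L-1$ |

(ii) Under a bounded-coupling assumption that allows nonsymmetric systems, our bounds match uniformly in $L$, up to a factor depending on the coupling. Reaching a fixed, sufficiently large constant then costs a power of $\kappa$. The lower bound also holds for primal–dual systems.

(iii) We give well-conditioned symmetric systems of arbitrarily large size on which no nontrivial pair of subspaces brings the total constant arbitrarily close to one.

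The lower bounds hold even when the subspaces are chosen with full knowledge of the system matrix. Every pair of subspaces in our examples gives a stable recursion, so instability plays no part.

### A. Related Work

**Approximation factors for a given subspace.** The factor $1/(1-\gamma^2)$ for projected contractions goes back to Tsitsiklis and Van Roy [2]. Mou, Pananjady and Wainwright [3] and Amortila, Jiang and Szepesvári [4] prove statistical lower bounds on approximation factors for one prescribed subspace. Projected TTSA is analyzed in [1], and under Markov noise in [5]. Our lower bounds instead hold simultaneously for all pairs of subspaces within a dimension budget.

**Choosing the subspace.** Invariant and nearly invariant features for policy evaluation are studied in [6]. Saddle-point discretizations are commonly stabilized by enriching one space with the image of the other [7], and the existence of convergent Galerkin schemes is studied in [8]. We know of no earlier sharp tradeoff between dimension and approximation constants for a pair of subspaces.

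**Tools.** The spaces $\mathcal F_j$ in our construction are the operator-adapted spaces of numerical homogenization [9], [10]. Lemma 3 is in the spirit of rank-revealing factorization [11]. The volume argument for Theorem 3 follows the approach used to find matrices far from reducible ones [12].

## II. Projected Two-Time-Scale Stochastic Approximation

Write $z=(x,y)\in\mathbb R^n\times\mathbb R^m$. The goal is to solve

$$Az^*=b,\qquad A=\begin{pmatrix}A_{ff}&A_{fs}\\A_{sf}&A_{ss}\end{pmatrix}.$$

A *product subspace* has the form $\mathcal W=\mathcal X\times\mathcal Y$. Its orthogonal projection $\Pi$ is block diagonal, and we set $\Pi^\perp=I-\Pi$. With $\Gamma=\operatorname{diag}(\alpha I,\beta I)$ and $z_0\in\mathcal W$, projected TTSA and its Polyak–Ruppert average are

$$z_{t+1}=\Pi\big[z_t+\Gamma(Az_t-b+\xi_t)\big],\qquad \bar z_T=\frac1T\sum_{t<T}z_t. \tag{1}$$

The *constrained solution* $z_p^*\in\mathcal W$ solves $\Pi(Az_p^*-b)=0$. Its error is $z^*-z_p^*=Ez^*$, where the matrix $E$ is characterized by

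$$z-Ez\in\mathcal W,\qquad AEz\perp\mathcal W. \tag{2}$$

Thus $E$ is a projection with kernel $\mathcal W$. Let $E_{xx},E_{xy},E_{yx},E_{yy}$ be its blocks, and define

$$B(\mathcal W)=\|E\|^2,\qquad B_{xx}=\|E_{xx}\|^2,\quad B_{xy}=\|E_{xy}\|^2,\quad\text{etc.}$$

Let $\epsilon_x,\epsilon_y$ be the distances of $x^*,y^*$ from $\mathcal X,\mathcal Y$. Then $B(\mathcal W)$ is the smallest constant such that

$$\|x_p^*-x^*\|^2+\|y_p^*-y^*\|^2\le B(\mathcal W)(\epsilon_x^2+\epsilon_y^2)\quad\text{for all } b.$$

It lies between the largest of the four block constants and their sum. It is at least one unless $\mathcal W$ is the whole space.

Up to a factor two, the block constants are the smallest that can appear in a bias bound of the form used in [1]. We do not use the closed-form expressions given there, since they change when $(A,b)$ is rescaled while $z_p^*$ does not.

**Main focus.** Fix a product subspace $\mathcal V$ whose factors have dimensions $d$ and $r$, and let $k=d+r\ge1$. An *enlargement* is a product subspace $\mathcal W\supseteq\mathcal V$, which may depend on $A$ but not on $b$. We minimize $B(\mathcal W)$ subject to a bound on $\dim\mathcal W/k$. Containment is a necessary requirement: if the error on $\mathcal W$ is at most a multiple of $\operatorname{dist}(z^*,\mathcal V)$ for all $b$, then $\mathcal W\supseteq\mathcal V$.

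### A. Technical Assumptions

We consider two classes of systems.

**Assumption 1 (bounded coupling).** $A=-D^{1/2}(I+K)D^{1/2}$, where $\|K\|\le\gamma<1$ and $D=\operatorname{diag}(D_f,D_s)$ is symmetric positive definite with condition number at most $\kappa$.

**Assumption 2 (symmetry).** $A$ is symmetric negative definite with condition number at most $\kappa$.

Assumption 1 covers negative definite diagonal blocks with arbitrary small cross-couplings, the type of system in the synthetic experiment of [1]. Assumption 2 implies Assumption 1 with $D=-\operatorname{diag}(A_{ff},A_{ss})$, but $\gamma$ may then be close to one.

In both cases $A+A^\top\prec0$. Hence $z_p^*$ exists and is unique for every $\mathcal W$, and the projected fast block and its Schur complement are Hurwitz.

**Lemma 1.** *Suppose Assumption 1 holds, $0<\alpha\le1/\|D_f\|$, $0<\beta\le1/\|D_s\|$, and $(\xi_t)$ is a martingale difference sequence with bounded variances. Then, for each product subspace, $\mathbb E\|\bar z_T-z_p^*\|^2=O(1/T)$.*

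The mean-square error of (1) therefore tends to $\|Ez^*\|^2$, and our results describe this limit.

## III. Main Results

Throughout, $L\ge1$ is an integer. We begin with what enlargement can achieve.

**Theorem 1.** *Let $\mathcal V$ be a product subspace of dimension $k$.*

*(a) Under Assumption 1, some enlargement with $\dim\mathcal W\le(2^L-1)k$ satisfies*
$$B(\mathcal W)\le\frac{\kappa^{1/L}}{1-\gamma^2}.$$

*(b) Under Assumption 2, some enlargement with $\dim\mathcal W\le(2^L-1)k$ satisfies*
$$B(\mathcal W)\le(2L)^8\kappa^{1/L}.$$

Our main lower bound shows that the exponent cannot improve until the next threshold is reached. Falling short by a single dimension is enough to lose the improvement.

**Theorem 2.** *Let $k=d+r\ge1$, $\kappa\ge1$, $\gamma\in(0,1)$ and $n,m\ge(2^{L+1}-1)k$. There are a system satisfying Assumption 1 and a product subspace $\mathcal V$, with factors of dimensions $d$ and $r$, such that every enlargement with $\dim\mathcal W<(2^{L+1}-1)k$ satisfies*
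$$B(\mathcal W)\ge\Big(\frac{\gamma}{112}\Big)^2\kappa^{1/L}.$$
*The system can be taken symmetric. It can also be taken of primal–dual form, with symmetric diagonal blocks and $A_{sf}=-A_{fs}^\top$.*

*Likewise, there is an instance satisfying Assumption 2 on which every such enlargement has $B(\mathcal W)\ge c\,\kappa^{1/L}$, where $c>0$ is absolute.*

As $L\to\infty$, the bound in Theorem 1(a) tends to $1+\gamma^2+O(\gamma^4)$. The next result shows that the coefficient of $\gamma^2$ is optimal for subspaces of dimension $o(n)$. It does not require $\mathcal W$ to contain any given vector.

**Theorem 3.** *There is an absolute constant $C$ with the following property. For every $\gamma\in(0,1)$ and infinitely many $n=m$, some symmetric system satisfying Assumption 1 with $\kappa=2$ has*
$$B(\mathcal W)\ge1+\gamma^2\big(\max\{\phi,1-\phi\}-C\gamma^{1/8}\big)$$
*for every product subspace with $\phi:=\dim\mathcal W/(2n)\in(0,1)$.*

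The following elementary comparison locates the source of the exponential cost. Equation (2) defines $B(\mathcal W)$ for arbitrary subspaces as well.

**Proposition 1.** *Suppose Assumption 2 holds.*

*(i) Some subspace $\mathcal W\supseteq\mathcal V$, not necessarily a product, has dimension at most $Lk$ and $B(\mathcal W)\le\kappa^{1/L}$.*

*(ii) Some enlargement of dimension at most $(L^2+L)k$ has $B_{yx}=0$ and $B_{xx},B_{yy}\le\kappa^{1/L}$.*

**Remark 1.** For symmetric definite systems, the cost of reaching order $\kappa^{1/L}$ is therefore at most linear in $L$ with one time scale. It is at most quadratic if one cross term is ignored. It is exponential in the worst case when all four constants must be controlled.

**Remark 2.** Under Assumption 1 with $\gamma>0$, fix a target $B_0\ge2/(1-\gamma^2)$. Let $N$ be the worst-case enlargement factor needed to reach it. Solving Theorems 1(a) and 2 for $L$ gives

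$$\kappa^{1/\log_2(112^2B_0/\gamma^2)}-1\;\le\;N\;\le\;2\,\kappa^{1/\log_2((1-\gamma^2)B_0)}.$$

In contrast, Proposition 1(i) needs a factor that is only logarithmic in the condition number.

**Remark 3.** The lower bounds apply to every class containing our examples, including general Hurwitz systems. The upper bounds need the stated assumptions, which exclude systems with $A_{ss}=0$, such as gradient temporal-difference learning. We do not know whether the factor $(2L)^8$ can be replaced by a constant.

## IV. Examples

This section describes the two families of hard systems. Their analysis is in the appendix.

### A. A Multilevel Coupled System

For $j=0,\dots,L$, define Euclidean spaces recursively, using new copies of the summands:

$$X_j=\mathbb R^d\oplus Y_0\oplus\dots\oplus Y_{j-1},\qquad Y_j=\mathbb R^r\oplus X_0\oplus\dots\oplus X_{j-1}.$$

The $X_j$ hold fast coordinates and the $Y_j$ hold slow ones. Level $j$ is $Z_j=X_j\times Y_j$, of dimension $2^jk$. The *core* $Z=\bigoplus_jZ_j$ has dimension $(2^{L+1}-1)k$.

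Let $a_j:Z_j\to\mathbb R^d\times\mathbb R^r$ and $S_{ij}:Z_j\to Z_i$, for $i<j$, read off the corresponding summands. Extend these maps by zero on the other levels. The map $a_j$ preserves the fast and slow types, while $S_{ij}$ exchanges them. Moreover,

$$\|p\|^2=\|a_jp\|^2+\Big\|\sum_{i<j}S_{ij}p\Big\|^2\qquad(p\in Z_j). \tag{3}$$

Put $\rho=\kappa^{1/(2L)}$ and let $D=\rho^{2j}I$ on $Z_j$. Define

$$M=\frac\gamma2\sum_{i<j}2^{i-j}\big(S_{ij}\pm S_{ij}^\top\big),\qquad G=D^{-1/2}(I+M)D^{-1/2},$$

$$a=\sum_ja_j,\qquad \mathcal V=D^{-1/2}\operatorname{range}(a^\top).$$

Then $\mathcal V$ is a product subspace with factors of dimensions $d$ and $r$. The $(i,j)$ block of $M$ has norm at most $\gamma2^{-|i-j|}/2$ and vanishes for $i=j$, so $\|M\|\le\gamma$. To reach dimensions $n$ and $m$, add coordinates on which $D=\kappa I$ and $M=0$.

*Symmetric version.* Take the plus sign and $A=-(1-\gamma^2)G^{-1}$. The eigenvalues of $(1-\gamma^2)(I+M)^{-1}$ lie in $[1-\gamma,1+\gamma]$, so Assumption 1 holds.

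*Primal–dual version.* Take the minus sign and $A=-G^{-1}$. Now $M$ is skew-symmetric, so $\|(I+M)^{-1}-I\|\le\gamma$ and Assumption 1 holds again. With $J=\operatorname{diag}(I,-I)$ we have $JMJ=-M=M^\top$. Hence $JAJ=A^\top$, which is the primal–dual form.

### B. A Randomly Coupled System

Let $\lambda=\gamma^{1/8}$, $q=\lceil\lambda^{-3}\rceil$ and $n=m=qs$, for any integer $s\ge1$. Divide the $n$ coordinates into $q$ groups of size $s$, and let $H$ equal $(1+\lambda i/q)I$ on group $i\in\{1,\dots,q\}$. For an orthogonal matrix $O$, set

$$A=-\begin{pmatrix}H&\gamma O\\ \gamma O^\top&H\end{pmatrix}. \tag{4}$$

Since $I\preceq H\preceq2I$, Assumption 1 holds with $D=\operatorname{diag}(H,H)$ and $\kappa=2$. We will choose $O$ at random.

## APPENDIX

## V. Proof of Theorem 1

We first make $E$ triangular with respect to a prescribed chain of product subspaces. We then choose the chain so that triangularity bounds $\|E\|$.

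**Step 1: A triangular error map.**

**Lemma 2.** *Suppose $A+A^\top\prec0$, and let $\mathbb R^{n+m}=\mathcal N_0\supseteq\dots\supseteq\mathcal N_L=\{0\}$ be product subspaces. Some enlargement of dimension at most $(2^L-1)k$ satisfies $E\mathcal N_j\subseteq\mathcal N_j$ for all $j$.*

*Proof.* Let $Q_j$ be the orthogonal projection onto $\mathcal N_j^\perp$, and let $\mathcal F_j=A^{-\top}\mathcal N_j^\perp$. The spaces $\mathcal F_j$ increase with $j$. If $f\in\mathcal F_j$ and $Q_jf=0$, then $\langle A^\top f,f\rangle=0$, so $f=0$. Thus $Q_j$ maps $\mathcal F_j$ bijectively onto $\mathcal N_j^\perp$.

For a subspace $\mathcal U$, let $[\mathcal U]$ be the product of its projections onto the fast and slow coordinates. It contains $\mathcal U$ and has at most twice its dimension. Since $Q_j$ is block diagonal, $Q_j[\mathcal U]=[Q_j\mathcal U]$. Starting from $\mathcal W_0=\{0\}$, define

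$$\mathcal T_j=Q_j\big(\mathcal V+[\mathcal W_{j-1}]\big),\qquad \mathcal W_j=\{f\in\mathcal F_j:Q_jf\in\mathcal T_j\}.$$

Each $\mathcal T_j$ is a product subspace. Also $\mathcal W_{j-1}\subseteq\mathcal W_j$ and $\dim\mathcal W_j\le k+2\dim\mathcal W_{j-1}$. Because $Q_L=I$, the space $\mathcal W=\mathcal W_L=\mathcal T_L$ is an enlargement of dimension at most $(2^L-1)k$.

We claim that $Q_j\mathcal W_i=\mathcal T_j$ for $i\ge j\ge1$. This holds for $i=j$, and inductively

$$Q_j\mathcal W_{i+1}=Q_j\mathcal T_{i+1}=Q_j\mathcal V+[Q_j\mathcal W_i]=\mathcal T_j.$$

Now let $z\in\mathcal N_j$ and $e=Ez$. Then $Q_je=Q_j(e-z)\in Q_j\mathcal W=\mathcal T_j$, so $Q_je=Q_jf$ for some $f\in\mathcal W_j$. Using (2) and $A^\top f\in\mathcal N_j^\perp$, we get

$$0=\langle f,Ae\rangle=\langle A^\top f,Q_je\rangle=\langle A^\top f,f\rangle.$$

Hence $f=0$ and $e\in\mathcal N_j$. $\square$

**Step 2: Bounded coupling.** Let $e=Ez$, let $\tilde e=D^{1/2}e$, and let $\tilde\Pi$ project orthogonally onto $D^{1/2}\mathcal W$. By (2),

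$$\tilde\Pi\tilde e=-\tilde\Pi K\tilde e,\qquad (I-\tilde\Pi)\tilde e=(I-\tilde\Pi)D^{1/2}z.$$

The standard Pythagorean argument gives $\|\tilde e\|^2\le\gamma^2\|\tilde e\|^2+\|D^{1/2}z\|^2$, that is,

$$\|D^{1/2}Ez\|^2\le(1-\gamma^2)^{-1}\|D^{1/2}z\|^2. \tag{5}$$

Rescale so that $I\preceq D\preceq\kappa I$, and put $R=\kappa^{1/L}$. Assign each distinct eigenvalue of $D$ to one of the intervals $[R^{j-1},R^j]$, $1\le j\le L$, containing it. The resulting spectral projections $P_j$ are block diagonal. Lemma 2, applied with $\mathcal N_j=\operatorname{range}\sum_{i>j}P_i$, gives $P_jEP_i=0$ for $j<i$.

For complex $\zeta\ne0$, let $\Lambda_\zeta=\sum_j\zeta^{j-1}P_j$. Then

$$E(\zeta):=\Lambda_\zeta E\Lambda_\zeta^{-1}=\sum_{j\ge i}\zeta^{j-i}P_jEP_i$$

is a polynomial in $\zeta$. On the circle $|\zeta|=\sqrt R$ we have

$$\|\Lambda_\zeta z\|^2\le\|D^{1/2}z\|^2\le R\|\Lambda_\zeta z\|^2,$$

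so (5) gives $\|E(\zeta)\|^2\le R/(1-\gamma^2)$ there. By the maximum principle, the same bound holds for $E(1)=E$. This proves (a).

**Step 3: One cut of a symmetric system.** Let $H\succ0$, and write $\|z\|_H^2=\langle z,Hz\rangle$. For a subspace $\mathcal N$, block elimination gives

$$\|u+g\|_H^2=\langle u,Su\rangle+\|g+Fu\|_H^2\qquad(u\in\mathcal N^\perp,\ g\in\mathcal N). \tag{6}$$

Here $S$ is the Schur complement on $\mathcal N^\perp$, and $F:\mathcal N^\perp\to\mathcal N$ is the elimination multiplier. Let $H_{\mathcal N}$ be the compression of $H$ to $\mathcal N$.

**Lemma 3.** *For every $\tau>0$, some product subspace $\mathcal N$ has $H_{\mathcal N}\succeq(\tau/2)I$, $S\preceq2\tau I$ and $\|F\|\le3$.*

*Proof.* Let $Q$ be the spectral projection of $H$ for $[\tau,\infty)$. Apply Jordan's decomposition for two orthogonal projections to $Q$ and the projection onto the fast coordinates. It splits the space into orthogonal lines and planes invariant under both, and both projections have rank one on each plane.

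Put a line into $\mathcal N$ if it lies in $\operatorname{range}Q$. From each plane, take whichever of its fast and slow axes is within $45^\circ$ of $\operatorname{range}Q$, breaking ties arbitrarily. Then $\mathcal N$ is a product subspace, and $\|Qg\|^2\ge\|g\|^2/2$ on $\mathcal N$. This gives the first claim.

In each plane, the other axis is within $45^\circ$ of $\ker Q$. Hence every $u\in\mathcal N^\perp$ has some $g\in\mathcal N$ with $u+g\in\ker Q$ and $\|g\|\le\|u\|$. For this $g$, the left side of (6) is at most $2\tau\|u\|^2$. It follows that $S\preceq2\tau I$ and $\|g+Fu\|\le2\|u\|$, so $\|Fu\|\le3\|u\|$. $\square$

**Step 4: Recursive cuts.** We prove the following claim by induction on $h$.

*If $H\succ0$ has condition number at most $\kappa$ and $L\le2^h$, there is a chain as in Lemma 2 such that every $H$-orthogonal projection $E$ preserving the chain satisfies $\|E\|^2\le256^h\kappa^{1/L}$.*

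For $L=1$, this follows from $\|Ez\|_H\le\|z\|_H$. Otherwise write $L=L_1+L_2$ with $1\le L_i\le2^{h-1}$. Rescale so that $I\preceq H\preceq\kappa I$, and apply Lemma 3 with $\tau=\kappa^{L_1/L}$. Since $S\succeq I$ and $H_{\mathcal N}\preceq\kappa I$, these two matrices have condition numbers at most $2\kappa^{L_1/L}$ and $2\kappa^{L_2/L}$.

Induction gives a chain $(\mathcal N'_j)$ of length $L_1$ for $S$ and a chain $(\mathcal N''_j)$ of length $L_2$ for $H_{\mathcal N}$. Concatenate $(\mathcal N_j'\oplus\mathcal N)$ and $(\mathcal N''_j)$ to get a chain of length $L$.

The map $\Lambda(u+g)=u+g+Fu$ preserves this chain, and $\|\Lambda^{\pm1}\|^2\le2+\|F\|^2\le11$. By (6), $\Lambda E\Lambda^{-1}$ is an orthogonal projection for the inner product $S\oplus H_{\mathcal N}$. It preserves $\mathcal N$, and therefore also $\mathcal N^\perp$. So it equals $E'\oplus E''$, where each summand preserves its own chain. Consequently,

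$$\|E\|^2\le121\max\{\|E'\|^2,\|E''\|^2\}\le242\cdot256^{h-1}\kappa^{1/L},$$

which proves the claim.

**Conclusion.** Under Assumption 2, equation (2) says that $E$ is an $H$-orthogonal projection for $H=-A$. Apply Lemma 2 to the chain from Step 4, with $h=\lceil\log_2L\rceil$. Since $256^h\le(2L)^8$, part (b) follows. $\square$

## VI. Proof of Theorem 2

We use either version of the system in Section IV-A. If $\rho<4$, the first claim follows from $B(\mathcal W)\ge1$, so assume $\rho\ge4$. Call a vector *pure* if it has only fast or only slow coordinates.

**Step 1: An inequality for pure vectors.**

**Lemma 4.** *Let $\delta=28/(\gamma\rho)$. Every pure $u\in Z$ orthogonal to $\mathcal V$ satisfies*
$$\|D^{-1/2}u\|^2\le\delta\,\|u\|\,\|Gu\|.$$

*Proof.* Let $p=D^{-1/2}u\neq0$, with components $p_l\in Z_l$. Orthogonality to $\mathcal V$ means $ap=0$. Normalize so that $\max_l\|p_l\|=1$, let $j$ attain the maximum, and put $t=\|u\|\|Gu\|$.

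Since $p$ is pure and $M$ exchanges the two types,

$$\|Gu\|^2=\|D^{-1/2}p\|^2+\|D^{-1/2}Mp\|^2. \tag{7}$$

Thus $\|u\|\ge\rho^l\|p_l\|$ and $\|Gu\|\ge\rho^{-l}\|p_l\|$ for every $l$. The case $l=j$ gives $\|u\|\le t\rho^j$ and $\|Gu\|\le t\rho^{-j}$. Hence $\|p_l\|\le t\rho^{-|l-j|}$, and

$$\sigma:=\sum_{l\ne j}2^{|l-j|}\|p_l\|\le\frac{8t}{\rho}. \tag{8}$$

We bound the two parts of $p_j$ in (3). From $ap=0$ we get $\|a_jp_j\|\le\sigma/2$.

For the other part, let $\Omega$ equal $2^{j-i}I$ on $Z_i$ for $i<j$, and zero on the remaining levels. By (7),

$$\|\Omega Mp\|\le\|\Omega D^{1/2}\|\,\|Gu\|\le2\rho^{j-1}\cdot t\rho^{-j}=\frac{2t}{\rho}.$$

The contribution of level $l$ to $\Omega Mp$ is

$$\Omega Mp_l=\frac\gamma2\,2^{j-l}\Big(\sum_{i<\min\{j,l\}}S_{il}p_l\;\pm\sum_{l<i<j}4^{l-i}S_{li}^\top p_l\Big).$$

For $l=j$, this equals $\frac\gamma2\sum_{i<j}S_{ij}p_j$. For $l\neq j$, its norm is at most $\gamma2^{|l-j|}\|p_l\|$, by (3) and $\sum_{i\ge1}4^{-i}<1$. Therefore

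$$\Big\|\sum_{i<j}S_{ij}p_j\Big\|\le\frac{4t}{\gamma\rho}+2\sigma.$$

Now (3) yields $1=\|p_j\|\le4t/(\gamma\rho)+5\sigma/2$. Since every $\|p_l\|\le1$, we conclude from (8) that

$$\|p\|^2\le1+\frac\sigma2\le\frac{4t}{\gamma\rho}+3\sigma\le\frac{28t}{\gamma\rho}.\qquad\square$$

**Step 2: Right-hand sides that the projection misses.** Let $\mathcal W$ be an enlargement with $\dim\mathcal W<\dim Z$, and set $\theta=\|G\Pi^\perp\|>0$.

For $u\in\mathcal W^\perp$, take $z^*=Gu$. Then $b=Az^*$ is a multiple of $u$, so $z_p^*=0$. The definition of $B(\mathcal W)$ gives $\|Gu\|\le\sqrt{B(\mathcal W)}\,\|\Pi^\perp Gu\|$. Maximizing over unit $u$ and using $\|I+M\|\le2$, we obtain

$$\theta\le\sqrt{B(\mathcal W)}\,\|\Pi^\perp G\Pi^\perp\|\le2\sqrt{B(\mathcal W)}\,\|D^{-1/2}\Pi^\perp\|^2. \tag{9}$$

**Step 3: Using the product structure.** One factor of $\mathcal W$ has smaller dimension than the corresponding part of the core. Hence $Z\cap\mathcal W^\perp$ contains a pure unit vector. Applying Lemma 4 to it gives $1/\kappa\le\delta\theta$.

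The matrix $D^{-1/2}\Pi^\perp$ is block diagonal, so its norm is attained at a pure unit vector $u\in\mathcal W^\perp$. Let $u'$ be the component of $u$ in the core. It is pure and orthogonal to $\mathcal V$, and $\|Gu'\|\le\|Gu\|\le\theta$. Lemma 4 gives

$$\|D^{-1/2}\Pi^\perp\|^2\le\|D^{-1/2}u'\|^2+\frac1\kappa\le2\delta\theta.$$

**Conclusion.** Substituting into (9) gives $\sqrt{B(\mathcal W)}\ge1/(4\delta)=\gamma\rho/112$, which is the first claim.

For Assumption 2 with $\kappa\ge3$, use the symmetric version with parameters $\kappa/3$ and $\gamma=1/2$. Its condition number is at most $\kappa$, and we may take $c=1/(3\cdot224^2)$. For $\kappa<3$, take $A=-I$ and use $B(\mathcal W)\ge1$. $\square$

## VII. Proof of Theorem 3

We use system (4). By increasing $C$, we may assume that $\lambda$ is below a suitable absolute constant.

**Step 1: Choosing the coupling.** Call an orthogonal projection on $\mathbb R^n$ *graded* if it is block diagonal with respect to the $q$ groups. We claim that some $O$ satisfies

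$$\|POP'\|_F\le\sqrt\ell\,\big(\sqrt{\ell/n}+3\lambda\big) \tag{10}$$

for all $\ell\ge1$ and all graded $P,P'$ of rank $\ell$.

Write $P=UU^\top$, where $U$ has $\ell$ orthonormal columns, each supported in one group. For each of the $q^\ell$ assignments of columns to groups, these matrices lie in a ball of radius $\sqrt\ell$ in dimension $s\ell$. The set of all such $U$ therefore contains a $\lambda\sqrt\ell$-net, in Frobenius norm, of size at most $q^\ell(3/\lambda)^{s\ell}$.

Draw $O$ from Haar measure on $SO(n)$. For $n\ge3$, a function that is 1-Lipschitz in Frobenius norm exceeds its mean by $t$ with probability at most $e^{-c_0nt^2}$, where $c_0>0$ is absolute [13, Ch. 5]. The function $\|U^\top OU'\|_F$ is 1-Lipschitz and has mean at most $\ell/\sqrt n$.

Take $t=\lambda\sqrt\ell$, and note that $n\lambda^2\ge s/\lambda$. A union bound over $\ell$ and pairs of net points gives failure probability at most

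$$\sum_{\ell\ge1}\Big(q^2(3/\lambda)^2e^{-c_0/\lambda}\Big)^{s\ell},$$

which is less than one for small $\lambda$. Passing from the net to arbitrary $U,U'$ costs $2\lambda\sqrt\ell$. This proves (10).

**Step 2: Reduction to a residual.** Let $\tau=\|\Pi A\Pi^\perp\|$. For a unit vector $z\in\mathcal W^\perp$, the vector $w=z-Ez\in\mathcal W$ satisfies $\Pi Aw=\Pi Az$ and $\|Ez\|^2=1+\|w\|^2$. Since $\|A\|\le1+2\lambda$,

$$B(\mathcal W)\ge1+\frac{\tau^2}{(1+2\lambda)^2}. \tag{11}$$

It suffices to prove $\tau^2\ge\gamma^2(\max\{\phi,1-\phi\}-C'\lambda)$ for an absolute $C'$. As $A$ is symmetric, $\tau$ is unchanged when $\mathcal W$ is replaced by $\mathcal W^\perp$. We may therefore assume $\phi\le1/2$, and also $\tau<\gamma$.

**Step 3: Bounding the residual.** Each of the four blocks of $\Pi A\Pi^\perp$ has norm at most $\tau$. If $\dim\mathcal X>\dim\mathcal Y$, some unit $x\in\mathcal X$ has $O^\top x\perp\mathcal Y$, which forces $\tau\ge\gamma$. The reverse inequality is excluded in the same way. Hence both dimensions equal $\ell=\phi n$.

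Let $\Pi_{\mathcal X},\Pi_{\mathcal Y}$ be the two projections. The first diagonal block gives $\|H\Pi_{\mathcal X}-\Pi_{\mathcal X}H\|\le\gamma$. Distinct eigenvalues of $H$ differ by at least $\lambda/q$, so each block of $\Pi_{\mathcal X}$ between different groups has norm at most $\gamma q/\lambda$. Thus $\Pi_{\mathcal X}$ is within $\gamma q^2/\lambda\le4\lambda$ of its block-diagonal part.

Rounding the eigenvalues of that part to $0$ or $1$ gives a graded projection of rank $\ell$ within $8\lambda$ of $\Pi_{\mathcal X}$. The same holds for $\Pi_{\mathcal Y}$. By (10), $\|\Pi_{\mathcal X}O\Pi_{\mathcal Y}\|_F\le\sqrt\ell(\sqrt\phi+19\lambda)$. Therefore

$$\ell=\|\Pi_{\mathcal X}O\Pi_{\mathcal Y}\|_F^2+\|\Pi_{\mathcal X}O\Pi_{\mathcal Y}^\perp\|_F^2\le\ell(\sqrt\phi+19\lambda)^2+\ell\,\frac{\tau^2}{\gamma^2}.$$

**Conclusion.** We obtain $\tau^2\ge\gamma^2(1-\phi-C'\lambda)$, and (11) completes the proof. $\square$

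## VIII. Proofs of Lemma 1 and Proposition 1

**Lemma 1.** Put $\tilde D=\Gamma D$, so that $0\prec\tilde D\preceq I$. In the variable $\Gamma^{-1/2}(z_t-z_p^*)$, the iteration matrix is $\Pi\big(I-\tilde D^{1/2}(I+K)\tilde D^{1/2}\big)$. With $v=\tilde D^{1/2}z$,

$$\|z-\tilde D^{1/2}(I+K)v\|^2\le\|z\|^2-\|v\|^2+\|Kv\|^2\le\|z\|^2-(1-\gamma^2)\|v\|^2.$$

The iteration matrix is therefore a strict contraction, and the iterates have bounded second moments. Summing (1), as in [1], gives

$$\Pi A(\bar z_T-z_p^*)=\frac1T\Big(\Gamma^{-1}(z_T-z_0)-\Pi\sum_{t<T}\xi_t\Big).$$

The right side has second moment $O(1/T)$, and $\Pi A$ is invertible on $\mathcal W$. $\square$

**Proposition 1.** (i) Divide the spectrum of $-A$ into $L$ bands of ratio at most $\kappa^{1/L}$, with spectral projections $P_j$. Take $\mathcal W=\bigoplus_jP_j\mathcal V$. Equation (2) decouples over the bands. On each band $E$ is a $(-A)$-orthogonal projection, so its squared norm is at most $\kappa^{1/L}$.

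(ii) Write $\mathcal V=\mathcal V_x\times\mathcal V_y$, $F=A_{ff}^{-1}A_{fs}$ and $\Delta=A_{ss}-A_{sf}F$. Both $A_{ff}$ and $\Delta$ are symmetric negative definite with condition number at most $\kappa$. Obtain $\mathcal Y$ by applying the construction in (i) to $\Delta$ and $\mathcal V_y$. Then obtain $\mathcal X$ by applying it to $A_{ff}$ and $\mathcal V_x+F\mathcal Y$. The total dimension is at most $Lr+L(d+Lr)\le(L^2+L)k$.

Write $Ez^*=(e_x,e_y)$. Testing (2) against $(-Fy,y)\in\mathcal W$, for $y\in\mathcal Y$, gives $\Delta e_y\perp\mathcal Y$. So $e_y$ is the one-block error of $y^*$ for $\Delta$, which gives $B_{yx}=0$ and $B_{yy}\le\kappa^{1/L}$. If $y^*=0$, then $e_y=0$ and $e_x$ is the one-block error of $x^*$ for $A_{ff}$. Hence $B_{xx}\le\kappa^{1/L}$. $\square$
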